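# On the Error of the Exponential Mechanism for Sorted Histograms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the exponential mechanism releases the sorted histogram of $N$ records under $\varepsilon$-differential privacy. Three exponents of $\varepsilon$ occur. On a uniformly random sorted histogram, the $L_1$-error is $\Theta(\sqrt N/\varepsilon^{1/3})$ for $N^{-3/4}\le\varepsilon\le1$. More generally, we find the optimal average error for every database size, every number of record types and every $\varepsilon\le 1$, and show that the exponential mechanism attains it up to an absolute constant, as conjectured by Aldà and Simon. If the records are drawn independently from any unknown distribution, the error is $O(\sqrt N/\varepsilon^{1/2})$ for $\varepsilon$ down to about $N^{-1/5}$. This rate is minimax optimal, and the threshold is necessary up to logarithms. Both optimality results hold even against approximate differential privacy. In the worst case, the error is $\Theta(\min\{N,\sqrt N/\varepsilon\})$. Hence the square-root scaling conjectured by Blocki holds for independent users and fails polynomially in general.

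## 1 Introduction

A sorted histogram reports how often the most frequent record of a database occurs, how often the second most frequent one occurs, and so on. Password frequency lists are the standard example. Blocki, Datta and Bonneau [6] used the exponential mechanism [15] to publish such a list for about 70 million users under differential privacy [9], and bounded its $L_1$-error by $O(\sqrt N/\varepsilon)$ for $N$ users. Two conjectures about this mechanism followed. Blocki [5] conjectured, on experimental grounds, that the error actually scales with $1/\sqrt\varepsilon$. Aldà and Simon [2] proved that the exponential mechanism minimizes the average error when the graph of neighboring inputs is sufficiently symmetric, and that it loses only a constant factor on a long path. They conjectured approximate optimality for graphs of practical interest, and singled out sorted histograms as the case to be analyzed.

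In this paper, we settle both questions. We begin with the model of [2], where the input is a uniformly random sorted histogram with $N$ users and $T$ types. For $t=\min\{T,\sqrt N\}$ and $\varepsilon\le1$, the smallest possible average error turns out to be of order
$$\min\left\{\frac t\varepsilon,\ \Big(\frac{N^2}{t\varepsilon}\Big)^{1/3},\ \frac N{\sqrt t}\right\},$$
and the exponential mechanism attains this order. We then let the users draw their records independently from an arbitrary distribution, unknown to the mechanism. Here the error is $O(\sqrt{N/\varepsilon}+\varepsilon^{-3}\ln^2N)$. The first term cannot be improved by any private mechanism, and the second reflects a real loss of the exponential mechanism. We close with inputs on which the bound of [6] is tight.

**Related Work.** Hay et al. [11] release sorted sequences by combining Laplace noise with isotonic regression. For the worst-case $L_1$-error of arbitrary mechanisms, Aldà and Simon [3] prove a lower bound of order $\sqrt{N/\varepsilon}$. Suresh [19] designs a different mechanism with error $O(\sqrt{N\ln(1/\varepsilon)/\varepsilon})$ for small $\varepsilon$, and Manurangsi [14] proves a matching lower bound. This excludes a worst-case error of $O(\sqrt{N/\varepsilon})$, but leaves the exponent of the exponential mechanism undetermined between $1/2$ and $1$. Our upper bounds lie below the worst-case optimum, by a polynomial factor for uniform inputs and by the logarithmic factor for independent users. Boedihardjo et al. [7] analyze the worst-case error on general metric spaces through an exponential mechanism restricted to a net. We study the unmodified mechanism.

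Several of our tools come from elsewhere. The link between the exponential mechanism and rate-distortion theory appears in the work of Mir [16]. Lemma 2 adapts the usual contraction argument for convex ranges (cf. [4]). We model uniform partitions by conditioned geometric variables, following Fristedt [10], and Lemma 6 is an Assouad-type argument, like the lower bounds in [3,14]. Cube-root scaling is familiar from random walks penalized by their area [12]. Lemma 7 is related to discrete convex analysis [18] and to the discrete Prékopa–Leindler inequality of [13], and Lemma 8 is a comparison in the directionally convex order [17].

## 2 Preliminaries

A *partition* is a non-increasing sequence $x=(x_1,x_2,\dots)$ of non-negative integers with finite sum $|x|$. Its non-zero entries are its *parts*, and the numbers $x_i-x_{i+1}$ are its *gaps*. Let $\mathcal P$ be the set of all partitions. For $2\le T\le N$, the set $\mathcal K_{N,T}$ of *sorted $(N,T)$-histograms* consists of the partitions of $N$ with at most $T$ parts. We abbreviate $\mathcal K_N=\mathcal K_{N,N}$.

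We write $\|\cdot\|$ for the $L_1$-norm. Sorting does not increase $L_1$-distances. Since $\|x-y\|$ counts the cells in the symmetric difference of two Young diagrams, the conjugation $x\mapsto x^*$, where $x^*_r=|\{i:x_i\ge r\}|$, is an isometry of $\mathcal P$. We use the classical estimates
$$|\mathcal K_N|\le e^{3\sqrt N}\qquad\text{and}\qquad\sum_{y\in\mathcal P}e^{-\beta|y|}\le e^{2/\beta}\quad(\beta>0).\tag{1}$$

Two elements of $\mathcal K_{N,T}$ are *neighbors* if they differ by one record exchange, i.e., if $\|x-x'\|=2$. Any two elements $x,x'$ are joined by a path of $\|x-x'\|/2$ exchanges: repeatedly delete a maximal cell of $x\setminus x'$ and insert a minimal cell of $x'\setminus x$. Thus the $L_1$-distance is twice the record-exchange metric of [2].

**Definition 1 ([8,9]).** *A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-differentially private if $\Pr[\mathcal M(x)\in S]\le e^\varepsilon\Pr[\mathcal M(x')\in S]+\delta$ for all neighbors $x,x'$ and all events $S$.*

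Mechanisms may output arbitrary real sequences. Throughout the paper,
$$0<\varepsilon\le1,\qquad0\le\delta\le\varepsilon/4,\qquad b=\varepsilon/4,\qquad t=\min\{T,\sqrt N\}.$$
The symbols $\lesssim,\gtrsim,\asymp$ and $O(\cdot)$ hide absolute constants only. The letters $c$ and $C$, with or without subscripts, denote positive absolute constants.

**Definition 2 ([15]).** *Let $\mathcal K_{N,T}\subseteq\mathcal R\subseteq\mathcal P$. On input $x\in\mathcal K_{N,T}$, the exponential mechanism with range $\mathcal R$ returns $y\in\mathcal R$ with probability proportional to $e^{-b\|x-y\|}$. Its expected $L_1$-error is denoted by $\operatorname{err}(x)$.*

This mechanism is $(\varepsilon,0)$-differentially private [15]. The range is $\mathcal K_{N,T}$ in [2], whereas the size of the output is not fixed in [6]. Sections 6 and 7 cover both choices.

**Lemma 1.** *Let $\mathcal M$ be $(\varepsilon,\delta)$-differentially private, let $\tau$ be the total variation distance between $\mathcal M(x)$ and $\mathcal M(x')$, and put $d_0=\max\{1,\lfloor1/(4\varepsilon)\rfloor\}$.*

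1. *We have $\tau\le\varepsilon\|x-x'\|$. If $\|x-x'\|\le2d_0$, then $\tau\le3/4$.*
2. *Let $e_B(x)=\mathbb E\sum_{i\in B}|\mathcal M(x)_i-x_i|$. If $x$ and $x'$ agree outside $B$, then $e_B(x)+e_B(x')\ge(1-\tau)\|x-x'\|$.*

*Proof.* For neighbors, Definition 1 gives $\tau\le1-e^{-\varepsilon}(1-\delta)\le\min\{2\varepsilon,3/4\}$. Summing along a shortest path proves the first assertion. For the second, integrate the triangle inequality against the minimum of the two output distributions, which has mass $1-\tau$. □

## 3 The Exponential Mechanism and Lossy Coding

For $x\in\mathcal P$, define
$$\Psi_\beta(x)=\ln\sum_{y\in\mathcal R}e^{-\beta\|x-y\|}.$$
This function is $\beta$-Lipschitz in $x$ and non-negative on $\mathcal R$. If $Y$ is the output of the exponential mechanism, then $e^{\Psi_\beta(x)-\Psi_b(x)}=\mathbb E\,e^{(b-\beta)\|x-Y\|}$. By Jensen's inequality,
$$(b-\beta)\operatorname{err}(x)\le\Psi_\beta(x)-\Psi_b(x).\tag{2}$$
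This bounds the error from above when $\beta<b$ and from below when $\beta>b$.

**Lemma 2.** *If $\mathcal R=\mathcal K_{N,T}$, then $\operatorname{err}(x)\lesssim\min\{N,t/\varepsilon\}$ for every input $x$.*

*Proof.* Clearly $\operatorname{err}(x)\le2N$. Taking $\beta=0$ in (2) and using (1) gives $\operatorname{err}(x)\le3\sqrt N/b$, which is the bound of [6].

Next, map $y\in\mathcal R$ to $\hat y\in\mathcal R$, where $\hat y_i=\lfloor(x_i+y_i)/2\rfloor$ for $i\ge2$ and $\hat y_1$ completes the sum to $N$. This map is at most $2^T$-to-one, and $\|x-\hat y\|\le\|x-y\|/2+T$. Hence $\Psi_{b/2}(x)\le\Psi_b(x)+T\ln2+bT$, and (2) gives $\operatorname{err}(x)\lesssim T/b$. □

For random inputs, better bounds come from short approximate descriptions. Let $H$ denote entropy in nats. For a summable random sequence $U$ with countably many values, define its *coding cost* by
$$\kappa(U)=\inf_W\big(H(W)+b\,\mathbb E\|U-W\|\big),$$
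where $W$ ranges over sequence-valued functions of $U$. Adding a fixed sequence to $U$ does not change $\kappa(U)$. If $U=\sum_jU^j$ and every $U^j$ is a function of $U$, then adding the approximations shows that $\kappa(U)\le\sum_j\kappa(U^j)$.

Among the distributions on $\{0,1,\dots\}$ with mean at most $\mu$, the geometric distribution with mean $\mu$ has the largest entropy, namely
$$h(\mu)=\ln(1+\mu)+\mu\ln(1+1/\mu).$$
Consequently, every integer random variable $Z$ satisfies
$$H(Z)\le2+\ln(1+\mathbb E|Z|).\tag{3}$$

**Lemma 3.** *If $U$ is a random element of $\mathcal R$ with $\mathbb E|U|<\infty$, and $\beta\ge b$, then*
$$\mathbb E\,\Psi_\beta(U)\ge H(U)-2(\beta/b)\,\kappa(U).$$

*Proof.* The Gibbs variational inequality says that $\Psi_\beta(x)\ge H(Y)-\beta\,\mathbb E\|x-Y\|$ for every random $Y\in\mathcal R$. In particular, $H(U)$ is finite. Given a function $W$ of $U$, let $U'$ be a copy of $U$ that is conditionally independent of $U$ given $W$. Then
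$$\mathbb E\,\Psi_\beta(U)\ge H(U\mid W)-\beta\,\mathbb E\|U-U'\|\ge H(U)-H(W)-2\beta\,\mathbb E\|U-W\|.\qquad\square$$

The next lemma is the source of the cube root.

**Lemma 4.** *Let $\xi_1,\dots,\xi_\ell$ be discrete random variables with $\mathbb E|\sum_{j\in I}\xi_j|\le\sigma\sqrt{|I|}$ for every interval $I$, and put $S_i=\xi_i+\dots+\xi_\ell$. Suppose that $U$ contains, at fixed positions, the values $S_1,\dots,S_\ell$ and at most $\ell$ further copies of $S_1$, and is zero elsewhere. Then*
$$\kappa(U)\lesssim\min\{z,z^{2/3}\},\qquad\text{where }z=b\sigma\ell^{3/2}.$$

*Proof.* The choice $W=0$ costs at most $2z$, so assume $z>1$. Put $n=\lceil z^{2/3}\rceil$ and $\eta=\sigma\sqrt{\ell/n}$. Split $\{1,\dots,\ell\}$ into $n'\le n$ consecutive intervals of lengths $\ell_j\le\lceil\ell/n\rceil$, with first elements $i_j$. Let $Z_j=\lfloor S_{i_j}/\eta\rfloor$ and $Z_{n'+1}=0$.

For $i$ in the $j$-th interval, approximate $S_i$ by $\eta Z_j$. As $i-i_j\le\ell/n$, the expected error is at most $2\eta$ per entry. By (3) and the Cauchy–Schwarz inequality, the entropy of the approximation is at most
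$$\sum_{j\le n'}H(Z_j-Z_{j+1})\le\sum_{j\le n'}\big(3+\sigma\sqrt{\ell_j}/\eta\big)\le4n.$$
The cost is therefore at most $4n+4b\ell\eta=4n+4z/\sqrt n\le12z^{2/3}$. □

## 4 Average-case Optimality: Uniform Inputs

In this section, $\mathcal R=\mathcal K_{N,T}$, the input $X$ is uniform on $\mathcal K_{N,T}$, and
$$\Phi=\min\left\{\frac t\varepsilon,\ \Big(\frac{N^2}{t\varepsilon}\Big)^{1/3},\ \frac N{\sqrt t}\right\}.$$

The gaps $m_1,\dots,m_T$ of $X$ form a uniformly random non-negative integer solution of $\sum_iim_i=N$. Let $G_1,\dots,G_T$ be independent with $\Pr[G_i=k]\propto e^{-\lambda ik}$ for $k\ge0$. We choose $\lambda>0$ so that $S=\sum_iiG_i$ has mean $N$. Then $(m_i)$ is distributed as $(G_i)$ conditioned on $S=N$. The standard deviation of $G_i$ is
$$\sigma_i=\frac1{2\sinh(\lambda i/2)}\lesssim\frac{e^{-\lambda i/4}}{\lambda i}.\tag{4}$$
In Section 5 we prove that the conditioning is harmless in the following sense.

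**Claim 1.** *We have $\lambda\asymp t/N$ and $\min\{T,1/\lambda\}\asymp t$. Moreover, $\mathbb EF(m_1,\dots,m_T)\lesssim\mathbb EF(G_1,\dots,G_T)$ for every $F\ge0$ that depends only on the arguments with even index, or only on those with odd index at least $3$.*

Treating even and odd indices separately, we obtain for every interval $I\subseteq\{2,\dots,T\}$
$$\mathbb E\Big|\sum_{j\in I}(m_j-\mathbb EG_j)\Big|\lesssim\sigma_{\min I}\sqrt{|I|}.\tag{5}$$
Since $\Pr[G_i<k]\le\lambda ik$ for integers $k\ge1$, there is also a constant $C_0\ge1$ with
$$\Pr[m_i<k]\le C_0\,ikt/N\qquad(2\le i\le T).\tag{6}$$

**Lemma 5.** $\mathbb E\operatorname{err}(X)\lesssim\Phi$.

*Proof.* Lemma 2 gives the bound $t/\varepsilon$. As $\Psi_0=H(X)$, inequality (2) and Lemma 3 give $\mathbb E\operatorname{err}(X)\le2\kappa(X)/b$.

Let $X^-=(0,X_2,\dots,X_T)$. Because $X_1=N-\sum_{i\ge2}X_i$, we have $\kappa(X)\le2\kappa(X^-)$. Up to a fixed sequence, $X^-$ is the sum of the sequences $U^\ell$ over the powers of two $2\le\ell\le T$, where $U^\ell_1=0$ and
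$$U^\ell_i=\sum_{\ell\le j<2\ell,\ i\le j\le T}(m_j-\mathbb EG_j)\qquad(i\ge2).$$
By (4) and (5), Lemma 4 applies to $U^\ell$ with a parameter $z_\ell\lesssim b\lambda^{-1}\sqrt\ell\,e^{-\lambda\ell/4}$. These bounds grow geometrically up to $\ell\asymp\min\{T,1/\lambda\}\asymp t$ and decay rapidly afterwards. With $z=bN/\sqrt t$, we get $\sum_\ell z_\ell\lesssim z$ and $\sum_\ell z_\ell^{2/3}\lesssim z^{2/3}$. Thus $\kappa(X)\lesssim\min\{z,z^{2/3}\}$. Dividing by $b$ yields the other two terms of $\Phi$. □

The idea behind the lower bound is easiest to see for $T=N$. On a block of $L$ consecutive entries, $X$ fluctuates by about $\sqrt L$. Resampling the block therefore moves $X$ by about $L^{3/2}$, which a private mechanism cannot detect if $L^{3/2}\ll1/\varepsilon$. This leaves an uncertainty of about $\varepsilon^{-1/3}$ in each entry.

**Lemma 6.** *Every $(\varepsilon,\delta)$-differentially private $\mathcal M$ satisfies $\mathbb E\|\mathcal M(X)-X\|\gtrsim\Phi$.*

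*Proof.* Put $c_0=1/(4C_0)$ and $g=N/t^2\ge1$. Assume first that $t\ge3/c_0$. Fix integers $1\le k\le g$ and $1\le L\le c_0t/3$. The interval $[1,c_0t]$ contains $\gtrsim t/L$ disjoint blocks of $3L$ consecutive indices. Let $B$ be one of them.

For each of the first $L$ indices $a$ of $B$, define a map $\pi_a$ that acts on the gaps $(m_a,m_{a+L},m_{a+2L})$. With $u=\lfloor\min\{m_a,m_{a+2L}\}/k\rfloor$, it does the following:

- If $u$ is even and $m_{a+L}\ge2k$, it adds $(k,-2k,k)$.
- If $u$ is odd, it subtracts $(k,-2k,k)$.
- Otherwise, it changes nothing.

These maps preserve $\sum_iim_i$ and are involutions of $\mathcal K_{N,T}$. They act on disjoint triples, so they commute. If $\pi_a$ moves a partition, it adds $\pm k\psi_a$ to it, where $\psi_a$ equals $-1$ on $(a,a+L]$, equals $1$ on $(a+L,a+2L]$, and vanishes elsewhere. Call $a$ *active* if $\pi_a$ moves $X$. By (6), this has probability at least $1-2C_0c_0k/g\ge1/2$.

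Obtain $X'$ from $X$ by applying each $\pi_a$ independently with probability $1/2$. Then $X'$ is uniform and agrees with $X$ outside $B$. The orbit of $X$ is a cube indexed by the active $a$. Conditioned on this orbit, $X$ and $X'$ are independent and uniform on it. Hence
$$X-X'=k\sum_{a\text{ active}}\zeta_a\psi_a,$$
where the $\zeta_a$ are conditionally independent and equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$.

Let $n_i\le L$ count the active $a$ with $\psi_a(i)\ne0$. By Khintchine's inequality, the conditional mean of $|X_i-X_i'|$ is $\gtrsim k\sqrt{n_i}\ge kn_i/\sqrt L$. Its conditional second moment is at most $k^2L/2$. Moreover, $\mathbb E\sum_in_i\ge L^2$. For $\Delta=\|X-X'\|$ and $\alpha=kL^{3/2}$, it follows that
$$\mathbb E\Delta\ge c_1\alpha\qquad\text{and}\qquad\mathbb E\Delta^2\le5\alpha^2.$$

Put $\alpha_0=\max\{1,c_1/(10\varepsilon)\}\asymp1/\varepsilon$ and suppose that $\alpha\le\alpha_0$. If $\alpha_0>1$, Lemma 1 gives $2\,\mathbb Ee_B(X)\ge\mathbb E(\Delta-\varepsilon\Delta^2)\ge c_1\alpha/2$. If $\alpha_0=1$, then $k=L=1$ and $\Delta\le2$, so Lemma 1 gives $2\,\mathbb Ee_B(X)\ge\mathbb E\Delta/4$. Summing over the blocks, we obtain in both cases
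$$\mathbb E\|\mathcal M(X)-X\|\gtrsim tk\sqrt L.$$
Now choose $k=\lfloor\min\{g,\alpha_0\}\rfloor$ and $L=\lfloor\min\{(\alpha_0/k)^{2/3},c_0t/3\}\rfloor$. If $\alpha_0\le g$, the bound is $\gtrsim t/\varepsilon$. Otherwise, it is $\gtrsim\min\{tg^{2/3}\varepsilon^{-1/3},\,gt^{3/2}\}$, which is the minimum of the last two terms of $\Phi$.

It remains to treat $t<3/c_0$, where $\Phi\lesssim\min\{N,1/\varepsilon\}$. If $N$ is bounded by a constant, apply Lemma 1 to any two neighbors. Otherwise, (6) provides an integer $1\le k\le d_0$ with $k\asymp\min\{N,1/\varepsilon\}$ and $\Pr[m_2\ge k]\ge1/2$. On the event $m_2\ge k$, moving $k$ units from the second entry to the first is an injection into $\mathcal K_{N,T}$. Averaging Lemma 1 over the resulting pairs gives an expected error of at least $k/8$. □

Together, the two lemmas give the main result of this section.

**Theorem 1.** *Let $2\le T\le N$, $0<\varepsilon\le1$ and $0\le\delta\le\varepsilon/4$, and let $X$ be a uniformly random sorted $(N,T)$-histogram. Then*
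$$\mathbb E\operatorname{err}(X)\ \asymp\ \inf_{\mathcal M}\mathbb E\|\mathcal M(X)-X\|\ \asymp\ \min\left\{\frac t\varepsilon,\ \Big(\frac{N^2}{t\varepsilon}\Big)^{1/3},\ \frac N{\sqrt t}\right\},$$
*where $\mathcal M$ ranges over all $(\varepsilon,\delta)$-differentially private mechanisms.*

The middle term is the smallest one for $\sqrt t/N\le\varepsilon\le t^2/N$. In particular, the optimal error is of order $\sqrt N/\varepsilon^{1/3}$ whenever $T\ge\sqrt N$ and $\varepsilon\ge N^{-3/4}$.

## 5 Proof of Claim 1

We have $N=\lambda^{-1}\sum_{i\le T}f(\lambda i)$, where $f(v)=v/(e^v-1)$ decreases from $1$ and has integral $\pi^2/6$. Thus $2\le N\le\pi^2/(6\lambda^2)$, which gives $\lambda<1$. It also follows that $N\asymp\lambda^{-1}\min\{T,1/\lambda\}$. Hence $1/\lambda\asymp\max\{N/T,\sqrt N\}=N/t$ and $\min\{T,1/\lambda\}\asymp t$.

Let $J\subseteq\{1,\dots,T\}$ consist of all indices, or of the odd indices, or of $1$ and the even indices. Put $S_J=\sum_{i\in J}iG_i$. The variance of $iG_i$ is $\lesssim\lambda^{-2}e^{-\lambda i/2}$, and it is $\gtrsim\lambda^{-2}$ for $i\le1/\lambda$. Its third absolute central moment is $\lesssim i^3(\mathbb EG_i+(\mathbb EG_i)^3)\lesssim\lambda^{-3}e^{-\lambda i/2}$. So $S_J$ has standard deviation $\asymp\sqrt t/\lambda$, and the third moments sum to $O(t/\lambda^3)$. By the Berry–Esseen theorem, the probability that $S_J$ lies in any given interval differs by $O(t^{-1/2})$ from the corresponding normal probability.

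Since $1\in J$, we also have
$$\Pr[S_J=k+1]\ge e^{-\lambda}\Pr[S_J=k]\qquad\text{for all }k.\tag{7}$$
Therefore,
$$\Pr[S_J=k]\le e\lambda\Pr[k\le S_J\le k+1/\lambda]\lesssim\lambda/\sqrt t.\tag{8}$$

Next we show that, for some absolute constant $A$,
$$\Pr[N-A/\lambda\le S\le N]\gtrsim1/\sqrt t.\tag{9}$$
For $t\ge A^2$, the normal approximation bounds this probability from below by $(cA-C)/\sqrt t$, where $c$ and $C$ do not depend on $A$. So a sufficiently large constant $A=A_0$ works for all $t\ge A_0^2$. If $t<A_0^2$, then $T\le A_0^4$ and $\lambda N=O(1)$. A geometric variable is at most its mean with probability at least $1/2$, whence $\Pr[0\le S\le N]\ge2^{-T}$. Enlarging $A$ proves (9) in this case as well.

The interval in (9) contains $O(1/\lambda)$ integers. By (7), each of them has probability at most $e^A\Pr[S=N]$. Thus $\Pr[S=N]\gtrsim\lambda/\sqrt t$. Finally, if $F\ge0$ depends only on indices outside $J$, then independence and (8) give
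$$\mathbb E[F(G)\mid S=N]\le\mathbb EF(G)\cdot\frac{\max_k\Pr[S_J=k]}{\Pr[S=N]}\lesssim\mathbb EF(G).\qquad\square$$

## 6 Minimax Optimality: Independent Users

Let $p$ be any distribution on a countable set of types, and let $X\in\mathcal K_N$ be the sorted histogram of $N$ independent samples from $p$. The range of the exponential mechanism is any set with $\mathcal K_N\subseteq\mathcal R\subseteq\mathcal P$. We write $\Lambda_\beta$ for the function $\Psi_\beta$ that belongs to the range $\mathcal P$. It is invariant under conjugation.

The input can now have far less entropy than the output, so applying Lemma 3 to $X$ is not enough. We will replace $X$ by a random partition of maximal entropy with the same expected shape. The following inequality makes this possible. Here $x+[r]$ denotes the partition obtained by inserting a part of size $r$, and $x+[0]=x$.

**Lemma 7.** *For all $x\in\mathcal P$, $\beta>0$ and integers $r,s\ge0$,*
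$$\Lambda_\beta(x)+\Lambda_\beta(x+[r]+[s])\le\Lambda_\beta(x+[r])+\Lambda_\beta(x+[s]).$$

*Proof.* We use the four functions theorem [1]: if $f_1,\dots,f_4:\mathbb Z^n\to[0,\infty)$ satisfy $f_1(u)f_2(v)\le f_3(u\wedge v)f_4(u\vee v)$ for all $u,v$, then $\sum f_1\sum f_2\le\sum f_3\sum f_4$. Here $\wedge$ and $\vee$ are the coordinatewise minimum and maximum.

Let $r\le s$ and $n\ge\max\{s,x_1\}$. Let $\mathcal C=\{y\in\mathbb Z^n:y_1\ge\dots\ge y_n\ge0\}$ and $w_z(y)=1_{\mathcal C}(y)e^{-\beta\|z-y\|}$. Write $\mathbf 1_j$ for the indicator vector of $\{1,\dots,j\}$, and $\mathbf 1=\mathbf 1_n$. Put $z=x^*$ and $z'=z+\mathbf 1_r+\mathbf 1_s$. Then
$$(z+\mathbf 1)\wedge z'=z+\mathbf 1_s,\qquad(z+\mathbf 1)\vee z'=z+\mathbf 1_r+\mathbf 1.$$
If $u\in\mathcal C+\mathbf 1$ and $v\in\mathcal C$, then $u\wedge v\in\mathcal C$ and $u\vee v\in\mathcal C+\mathbf 1$. Furthermore, all vectors satisfy
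$$\|a\wedge a'-u\wedge v\|+\|a\vee a'-u\vee v\|\le\|a-u\|+\|a'-v\|.$$
So the theorem applies to $f_1=w_z(\cdot-\mathbf 1)$, $f_2=w_{z'}$, $f_3=w_{z+\mathbf 1_s}$ and $f_4=w_{z+\mathbf 1_r}(\cdot-\mathbf 1)$. Inserting a part of size $r$ adds $\mathbf 1_r$ to the conjugate. The lemma follows by taking logarithms and letting $n\to\infty$. □

Let $\tilde X$ be the sorted histogram of a sample whose size is Poisson with mean $N$. Taking both samples from one infinite sequence, we have
$$\mathbb E\|X-\tilde X\|\le\sqrt N.\tag{10}$$
In the Poisson sample, the types $a$ have independent Poisson counts with means $Np_a$. Let $\rho_r$ be the expected number of parts of size $r\ge1$ in $\tilde X$, so that $\sum_rr\rho_r=N$. Let $\Gamma_1,\Gamma_2,\dots$ be independent geometric variables with means $\rho_1,\rho_2,\dots$, and let $U$ be the partition with $U_i=\sum_{r\ge i}\Gamma_r$. Then $\mathbb E|U|=N$ and $H(U)=\sum_rh(\rho_r)$.

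**Lemma 8.** *For every $\beta>0$, we have $\mathbb E\Lambda_\beta(\tilde X)\ge\mathbb E\Lambda_\beta(U)$.*

*Proof.* Fix a type, and let $n_1,n_2,\dots$ be independent copies of its count. By Lemma 7, the function $k\mapsto\mathbb E\Lambda_\beta(x+[n_1]+\dots+[n_k])$ is concave for every $x$. Replacing the part contributed by this type with a $\mathrm{Poisson}(1)$ number of independent copies therefore does not increase the mean of $\Lambda_\beta$. Once this has been done for every type, the numbers of parts of the sizes $r=1,2,\dots$ are independent Poisson variables with means $\rho_r$.

Again by Lemma 7, $\varphi(k)=\Lambda_\beta(x+[r]+\dots+[r])$, with $k$ inserted parts, is concave in $k$. So is $\nu\mapsto\mathbb E\varphi(\mathrm{Poisson}(\nu))$, because its second derivative is the mean second difference of $\varphi$. A Poisson variable whose parameter is exponential with mean $\rho_r$ is geometric with mean $\rho_r$. By Jensen's inequality, we may thus replace each Poisson variable by $\Gamma_r$ without increasing the mean of $\Lambda_\beta$. The resulting partition is $U^*$.

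In both steps, the expected total size of the parts still awaiting replacement, and of their replacements, tends to zero. Since $\Lambda_\beta$ is Lipschitz, we may pass to the limit of infinitely many replacements. □

In the next three lemmas, we assume that $\varepsilon\ge N^{-1/3}$ and that $N$ exceeds a sufficiently large constant. We put $\mu_r=\rho_r+r^{-3}$ and $R=\lceil C_1b^{-2}\ln N\rceil$ for a sufficiently large $C_1$.

**Lemma 9.** *We have $|\ln\mu_{r+1}-\ln\mu_r|\le b/2$ for all $r\ge R$. Moreover,*
$$\mathbb E\Lambda_{b/2}(\tilde X)\le H(U)+O(R\ln N).$$

*Proof.* Write $P_\nu(k)=e^{-\nu}\nu^k/k!$, so that $\rho_r=\sum_aP_{Np_a}(r)$. Let $\gamma=b/8$ and $r\ge R$. If $|\nu/(r+1)-1|\le\gamma$, then $|P_\nu(r+1)-P_\nu(r)|\le\gamma P_\nu(r)$. Otherwise, $v=\nu/k$ satisfies $|v-1|\ge\gamma/2$ for both $k=r-1$ and $k=r$, and so
$$P_\nu(k+1)\le\nu P_\nu(k)\le\nu e^{-k(v-1-\ln v)}\le\nu e^{-c\gamma^2r}.$$
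Summing over the types and using the choice of $R$, we get
$$|\rho_{r+1}-\rho_r|\le\gamma\rho_r+Ne^{-c\gamma^2r}\le\gamma\mu_r.$$
Hence $|\mu_{r+1}-\mu_r|\le2\gamma\mu_r$, which implies the first assertion.

Put $\vartheta_0=0$ and $\vartheta_r=\ln(1+1/\mu_r)$ for $r\ge1$, and define
$$\theta_r=\inf_{j\ge0}\big(\vartheta_j+\tfrac b2|r-j|\big).$$
The sequence $\theta$ is $(b/2)$-Lipschitz with $\theta_0=0$. Therefore $\Theta(y)=\sum_i\theta_{y_i}$ is $(b/2)$-Lipschitz on $\mathcal P$, and $e^{-b\|x-y\|/2}\le e^{\Theta(x)-\Theta(y)}$. Summing over $y\in\mathcal P$ and averaging over $x=\tilde X$ gives
$$\mathbb E\Lambda_{b/2}(\tilde X)\le\sum_{r\ge1}\big(\theta_r\rho_r-\ln(1-e^{-\theta_r})\big).\tag{11}$$
For all $r\ge1$, we have $1/(N+2)\le\theta_r\le1/\mu_r$. So every term of (11) is $O(\ln N)$, and we use this bound for $r<2R$.

For $r\ge2R$, we have $\theta_r=\vartheta_r$. Indeed, the first assertion shows that $\vartheta$ is $(b/2)$-Lipschitz on $[R,\infty)$, while $j<R$ implies $\frac b2(r-j)\ge br/4\ge\ln(1+r^3)\ge\vartheta_r$. The $r$-th term of (11) then equals
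$$\rho_r\ln(1+1/\mu_r)+\ln(1+\mu_r)\le h(\rho_r)+r^{-3}.$$
Summing over $r$ completes the proof. □

**Lemma 10.** $\kappa(U)\lesssim\sqrt{bN}+R$.

*Proof.* Put $K=\lceil\sqrt{bN}\rceil+R$ and $\ell=\lceil1/b\rceil\le K$. Split the integers above $K$ into consecutive windows $B_1,B_2,\dots$ of length $\ell$, and let $M_j=\sum_{r\in B_j}\mu_r$. Since $\sum_rr\mu_r\le2N$ and every $r\in B_j$ is at least $j\ell$,
$$\sum_rr\,b\mu_r\le2K^2\qquad\text{and}\qquad\sum_jjM_j\le2K^2.\tag{12}$$
We decompose $U=U^0+\sum_{j\ge1}(V^j+U^j)$, where all entries not listed below are zero:

- $U^0_i=\sum_{i\le r\le K}\Gamma_r$ for $i\le K$;
- $V^j_i=\sum_{r\in B_j}\Gamma_r$ for $i<\min B_j$;
- $U^j_i=\sum_{r\in B_j,\,r\ge i}\Gamma_r$ for $i\in B_j$.

Round the entries of $U^0$ down to multiples of $1/b$, and apply (3) to the successive differences. This gives
$$\kappa(U^0)\le3K+\sum_{r\le K}\ln(2+b\rho_r)\le3K+\sum_{r\le K}\Big(\ln\frac Kr+1+\frac{rb\rho_r}K\Big)\lesssim K.$$
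Describing $V^j$ exactly costs at most $h(M_j)\lesssim\min\{M_j^{1/3},M_j^{2/3}\}$.

If $M_j\le1$, approximate $U^j$ by zero, at a cost of at most $b\ell M_j\le2M_j^{2/3}$. Otherwise, note that $\mu_r\asymp M_j/\ell$ on $B_j$ by Lemma 9, and that $\Gamma_r$ has variance $\rho_r(1+\rho_r)$. After centering, Lemma 4 applies with $z^2\lesssim M_j+bM_j^2$. Hence
$$\kappa(U^j)\lesssim M_j^{1/3}+b^{1/3}M_j^{2/3}\lesssim M_j^{1/3}+\sum_{r\in B_j}(b\mu_r)^{2/3}.$$
Altogether,
$$\kappa(U)\lesssim K+\sum_{j\le K}M_j^{1/3}+\sum_{j>K}M_j^{2/3}+\sum_{r>K}(b\mu_r)^{2/3}.$$
Each of these sums is $O(K)$ by (12). Indeed, if $a_j\ge0$ and $\sum_jja_j\le2K^2$, then Hölder's inequality gives
$$\sum_{j\le K}a_j^{1/3}\le(2K^2)^{1/3}\Big(\sum_{j\le K}j^{-1/2}\Big)^{2/3}\lesssim K,\qquad\sum_{j>K}a_j^{2/3}\le(2K^2)^{2/3}\Big(\sum_{j>K}j^{-2}\Big)^{1/3}\lesssim K.\qquad\square$$

The last lemma takes us back from the range $\mathcal P$ to the range $\mathcal R$.

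**Lemma 11.** *For every $x\in\mathcal K_N$, we have $\Psi_b(x)\ge\Lambda_{4b}(x)-O(\ln N)$.*

*Proof.* We map every $y\in\mathcal P$ with $|y|=N\pm j$ to some $\hat y\in\mathcal K_N$ with $\|y-\hat y\|=j$. If $|y|=N-j$, add $j$ to the first entry. For fixed $j$, this is injective.

If $|y|=N+j$, repeat the following step until the size is $N$. Take a longest row or column of the diagram, shorten it as much as possible without letting the size drop below $N$, and sort again. Every step except the last removes at least $\sqrt N$ cells. A step can be undone from the old length, the new length, and the choice between row and column. For fixed $j\le N$, each $\hat y$ thus has at most $N^{3(1+j/\sqrt N)}$ preimages. For $j>N$, it has at most $e^{3\sqrt{2j}}$ preimages by (1). As $b\ge N^{-1/3}/4$, both bounds are at most $N^3e^{bj}$.

Since $j\le\|x-y\|$, we have $4\|x-y\|\ge\|x-\hat y\|+2j$. It follows that
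$$e^{\Lambda_{4b}(x)}\le e^{\Psi_b(x)}\cdot2N^3\sum_{j\ge0}e^{-bj}\le N^{4}e^{\Psi_b(x)}.\qquad\square$$

We can now prove the main result of this section.

**Theorem 2.** *Let $X$ be the sorted histogram of $N\ge2$ independent samples from $p$, and let $0<\varepsilon\le1$.*

1. *For every $p$ and every range $\mathcal K_N\subseteq\mathcal R\subseteq\mathcal P$,*
$$\mathbb E\operatorname{err}(X)\lesssim\sqrt{N/\varepsilon}+\varepsilon^{-3}\ln^2N.$$
2. *Every $(\varepsilon,\delta)$-differentially private $\mathcal M$ with $\delta\le\varepsilon/4$ satisfies*
$$\sup_p\mathbb E\|\mathcal M(X)-X\|\gtrsim\min\{N,\sqrt{N/\varepsilon}\}.$$

*In particular, for $\varepsilon\ge(N^{-1}\ln^4N)^{1/5}$ the minimax error is of order $\sqrt{N/\varepsilon}$, and the exponential mechanism attains it.*

*Proof.* 1. By (1), we have $\Psi_{b/2}(x)\le bN/2+4/b$. So (2) gives $\operatorname{err}(x)\le N+8/b^2$, which suffices if $N$ is bounded or $\varepsilon<N^{-1/3}$. In the remaining case, we apply (2) and Lemma 11, then (10), then Lemmas 8 and 9, and finally Lemma 3:
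$$\begin{aligned}
\tfrac b2\,\mathbb E\operatorname{err}(X)&\le\mathbb E\Lambda_{b/2}(X)-\mathbb E\Lambda_{4b}(X)+O(\ln N)\\
&\le\mathbb E\Lambda_{b/2}(\tilde X)-\mathbb E\Lambda_{4b}(\tilde X)+O(b\sqrt N+\ln N)\\
&\le H(U)-\mathbb E\Lambda_{4b}(U)+O(b\sqrt N+R\ln N)\\
&\le8\kappa(U)+O(b\sqrt N+R\ln N).
\end{aligned}$$
By Lemma 10, the last expression is $O(\sqrt{bN}+b^{-2}\ln^2N)$, as required.

2. If $N<288$, let $p$ be uniform on two types and apply Lemma 1 to $(N)$ and $(N-1,1)$. Otherwise, put $d=\min\{d_0,\lfloor N/288\rfloor\}$ and $k=\lfloor\sqrt{N/(72d)}\rfloor\ge2$. Draw $p$ uniformly from the simplex on $k$ types. The vector $V$ of counts is then uniform on the non-negative integer solutions of $V_1+\dots+V_k=N$.

We have $\Pr[V_2=0]=(k-1)/(N+k-1)\le k/N$. Replacing $(V_1,V_2)$ by $(V_1+V_2,0)$ is injective once $V_2$ or $V_1-V_2$ is fixed. So each value of either variable has probability at most $k/N$. Call $j$ *isolated* if $|V_j-V_i|\ge2d$ for all $i\ne j$. A given $j$ fails to be isolated with probability at most $4dk^2/N$.

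Let $Y=\mathcal M(X)$. Call a number *covered* if it lies at distance less than $d/2$ from one of $Y_1,\dots,Y_k$. Let $u$ be the probability that $V_j$ is not covered, which by symmetry does not depend on $j$. Then $\mathbb E\|Y-X\|\ge kud/2$.

On the event $V_2\ge d$, moving $d$ units from $V_2$ to $V_1$ is injective. By Lemma 1, it changes the output distribution by at most $3/4$ in total variation. Hence $V_1+d$, and likewise every $V_j+d$, is uncovered with probability at most $u+3/4+dk/N$.

The numbers $V_j$ and $V_j+d$ with isolated $j$ are at mutual distance at least $d$. At most $k$ of them can therefore be covered. Taking expectations, we find
$$k\ge k\big(2-2u-\tfrac34-9dk^2/N\big).$$
Since $9dk^2/N\le1/8$, this gives $u\ge1/16$. The error, averaged over $p$, is thus at least $kd/32\gtrsim\sqrt{Nd}\asymp\min\{N,\sqrt{N/\varepsilon}\}$. □

## 7 Worst-case Suboptimality: Staircases

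The smoothness established in Lemma 9 cannot be dispensed with. A diagram with sharp corners has few partitions close to it and many at a moderate distance. The exponential mechanism therefore tends to round the corners off.

Let $q,w\ge1$ be integers such that $w\le1/\varepsilon$ and $n=qw\le\sqrt N/2$. The *staircase* $x\in\mathcal K_N$ has $w$ parts of each of the sizes $w,2w,\dots,qw$, preceded by one part that completes the sum to $N$. This first part has size at least $N-n^2$.

**Lemma 12.** *For every range $\mathcal K_N\subseteq\mathcal R\subseteq\mathcal P$ and every $x'\in\mathcal K_N$,*
$$\operatorname{err}(x')\ge\frac{nw}{1440}-2\|x-x'\|.$$

*Proof.* To each of the $q$ runs of equal parts, add any partition that fits into a $w\times w$ square, and subtract the total from the first part. The first part remains at least $N-2n^2\ge n+w$, so the result is sorted. This produces $\binom{2w}w^q\ge2^n$ elements of $\mathcal K_N$ within distance $2nw$ of $x$. As $bw\le1/4$,
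$$\Psi_b(x)\ge n\ln2-2bnw\ge n/6.$$

For any $y\in\mathcal P$, the difference $y-x$ is non-increasing on each run of equal entries of $x$. On each of the $q+1$ finite runs, it is determined by two partitions, formed by its positive and its negative entries. On the final run of zeros, it is itself a partition. The sizes of these $2q+3$ partitions add up to $\|x-y\|$. By (1), we get $\Psi_\beta(x)\le2(2q+3)/\beta\le10q/\beta$.

Take $\beta=120/w>b$. Then $\Psi_b(x)-\Psi_\beta(x)\ge n/12$. By (2) and the Lipschitz property,
$$\beta\operatorname{err}(x')\ge\Psi_b(x')-\Psi_\beta(x')\ge n/12-2\beta\|x-x'\|.\qquad\square$$

**Theorem 3.** *For $N\ge2$, $0<\varepsilon\le1$ and the range $\mathcal K_N$,*
$$\max_{x\in\mathcal K_N}\operatorname{err}(x)\asymp\min\{N,\sqrt N/\varepsilon\}.$$
*Moreover, in the setting of Theorem 2,*
$$\sup_p\mathbb E\operatorname{err}(X)\gtrsim\min\{N,\sqrt N/\varepsilon,\varepsilon^{-3}\}.$$
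*Both lower bounds hold for every range $\mathcal K_N\subseteq\mathcal R\subseteq\mathcal P$.*

*Proof.* The upper bound is Lemma 2. Whenever a claimed lower bound is $O(1)$, it follows from the second assertion of Theorem 2. So let $N\ge4$ and $w=\lfloor\min\{1/\varepsilon,\sqrt N/2\}\rfloor$. For the first assertion, let $n$ be the largest multiple of $w$ not exceeding $\sqrt N/2$, and apply Lemma 12 with $x'=x$.

For the second assertion, put $c=11520^{-2}$. We may assume $w\ge1/c$, since otherwise the claimed bound is $O(1)$. Let $n$ be the largest multiple of $w$ not exceeding $\min\{\sqrt N/2,cw^2\}$. Let $x$ be the corresponding staircase, and take $p=x/N$. Each of the $n$ small counts has standard deviation at most $\sqrt n$, and the first count is determined by the others. Hence $\mathbb E\|X-x\|\le2n^{3/2}$. Lemma 12 gives
$$\mathbb E\operatorname{err}(X)\ge\frac{nw}{1440}-4n^{3/2}\ge\frac{nw}{2880}\gtrsim\min\{\sqrt N\,w,\ w^3\},$$
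which is the claimed bound. □

Theorems 2 and 3 together describe the mechanism on independent users at every privacy level $\varepsilon\le1$.

**Corollary 1.** *For the range $\mathcal K_N$,*
$$\min\Big\{N,\frac{\sqrt N}\varepsilon,\sqrt{\frac N\varepsilon}+\frac1{\varepsilon^3}\Big\}\ \lesssim\ \sup_p\mathbb E\operatorname{err}(X)\ \lesssim\ \min\Big\{N,\frac{\sqrt N}\varepsilon,\sqrt{\frac N\varepsilon}+\frac{\ln^2N}{\varepsilon^3}\Big\}.$$

Let $\varepsilon=N^{-\alpha}$ with $\alpha$ fixed and $N\to\infty$. For $0\le\alpha<1/5$, the exponential mechanism is minimax optimal on independent users up to a constant factor. For $1/5<\alpha<1$, it is polynomially worse than the mechanism of [19]. The factor $\ln^2N$ is the only gap left between our upper and lower bounds. We have not determined the leading constants or treated $\varepsilon>1$.
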